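# Minimax rates for hybrid Gaussian mixture models

Claude

*Autonomous unpublished manuscript*

**Summary.** A hybrid mixture describes curves, recorded at $m$ sites, as site-by-site recombinations of $k$ canonical curves, or species. If $K$ recombinations occur, the data follow a $K$-component Gaussian mixture. For general mixtures of that size the best uniform rate for the mixing distribution is $n^{-1/(4K-2)}$. We show that recombination makes the dependence on $K$ logarithmic. We assume a known error variance and bounded mean vectors, but no lower bound on the weights or on the distances between components. For fixed $m$ we find an explicit integer $r\leqslant\max\{2k-1,(k-1)\log_k(2K)\}$ such that the minimax Wasserstein risk has exact order $n^{-1/(2r)}$ in three cases: two species; unrestricted recombination; any $k$ and $K$ when the gaps between the canonical values at each site are comparable with their range. In general the exponent lies between $r$ and $r+k$. Up to logarithmic factors, the hybrid finite Dirichlet posterior with the correct $k$ attains the optimal rate under unrestricted recombination and, for two species, adapts to every $K$. When $m$ and $K$ grow and $k$ is fixed, a sample size that is linear in $m$ and quasi-polynomial in $K$ suffices.

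*Keywords*: Bayesian non-parametrics; Finite mixture models; Hybrid Dirichlet priors; Local clustering; Minimax rates; Moment matrices; Wasserstein distance

## 1. Introduction

Local clustering allows two individuals to share a parameter on one part of a domain and to differ elsewhere. Petrone *et al.* (2009) formalized it for functional data through hybrid Dirichlet mixtures. There are $k$ canonical curves, and at each site a hidden label chooses the one that an individual follows. Related priors were proposed by Duan *et al.* (2007) and Dunson (2009), and Nguyen and Gelfand (2011) studied identifiability and consistency for the associated labelling process.

The argument for these models is parsimony. In the simulation of Petrone *et al.* (2009), two species generate 16 spatial patterns, each of which needs its own component in an ordinary mixture. Yet the labelling distribution is unknown and may be complicated, so it is not evident that a population with few species is easier to learn. In this paper we ask whether it is, and by how much.

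The benchmark is the theory of finite mixtures without separation. Building on Chen (1995) and Nguyen (2013), Heinrich and Kahn (2018) and Wu and Yang (2020) showed that the minimax Wasserstein risk for $K$ univariate Gaussian components is of order $n^{-1/(4K-2)}$. Doss *et al.* (2023) found the order $\min\{(m/n)^{1/4},1\}+n^{-1/(4K-2)}$ in dimension $m$; see also He and Cheng (2026) for polynomial time estimation of the density. The sample size for accurate parameter estimation is exponential in $K$ (Moitra and Valiant, 2010). These results apply to hybrids but make no use of recombination.

We show that, for hybrids, the number $2K-1$ in this theory is replaced by an integer $r$ which is at most $\max\{2k-1,(k-1)\log_k(2K)\}$. With known variance, bounded means and fixed $m$, the minimax risk lies between constant multiples of $n^{-1/(2r)}$ and $n^{-1/\{2(r+k)\}}$. The first order is exact if $k=2$, if recombination is unrestricted or under a scale-free spacing condition. For 16 patterns formed from two species, on five or more sites, the rate is thus $n^{-1/10}$ instead of $n^{-1/62}$. We also give a bound with explicit dependence on $m$ and $K$, and contraction rates for the hybrid Dirichlet posterior.

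The closest earlier results concern a *known* finite alphabet. There, a distribution on $K$ strings is determined by its marginals of order $O(\log K)$ (Kahle, 2010). Such facts underlie population recovery (Wigderson and Yehudayoff, 2016; De *et al.*, 2016) and the learning of mixtures of subcubes (Chen and Moitra, 2019). The extremal problem that defines our exponent also occurs in Alon and Füredi (1993). In a hybrid mixture the alphabet is unknown and changes with the site. Its letters may coalesce at different speeds, and two competing distributions need not share it. The main work is to obtain bounds that are uniform over these degeneracies.

Section 2 defines the model and the exponent. Section 3 gives inverse bounds, which control the mixing distribution in terms of its moments or the sampling density. Section 4 applies them to estimation, and Section 5 states what remains open. All proofs are in Appendix A.

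## 2. Hybrid mixtures and their moments

Let $\theta_1^*,\ldots,\theta_k^*\in\mathbb R^m$ be the values of the canonical curves at the $m$ sites. A label vector $\gamma\in\{1,\ldots,k\}^m$ produces the hybrid $\theta^*(\gamma)=(\theta^*_{\gamma_1,1},\ldots,\theta^*_{\gamma_m,m})$. With the error variance scaled to 1, the model is

$$
Y_1,\ldots,Y_n\mid G\overset{\mathrm{IID}}{\sim}f_G=\int\mathcal N_m(\theta,I_m)\,\mathrm dG(\theta),\qquad G=\sum_\gamma p(\gamma)\,\delta_{\theta^*(\gamma)}. \tag{1}
$$

Both the canonical values and the labelling distribution $p$ are unknown.

Let $2\leqslant k\leqslant K$ and $R\geqslant1$, and let $B_R$ be the closed Euclidean ball of radius $R$ about the origin. We write $\mathcal H$ for the class of distributions $G$ in model (1) that have at most $K$ atoms, all in $B_R$. Equivalently, $G$ has at most $K$ atoms, all in $B_R$, and each of its univariate marginals has at most $k$ atoms. Unrestricted recombination is the case $K=k^m$. The loss is the Wasserstein distance

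$$
W(G,G')=\sup\Big\{\int g\,\mathrm d(G-G'):\ g\text{ is 1-Lipschitz}\Big\}.
$$

We call $G$ *$c$-regular* if, at each site, any two distinct marginal atoms are at least $c$ times the range of that marginal apart. The ranges may be arbitrarily small, and of different orders at different sites, so this is not a separation condition. If $k=2$, every $G\in\mathcal H$ is 1-regular.

### 2.1. The exponent

For a multi-index $\beta$ let $|\beta|=\sum_l\beta_l$. Define

$$
s=\max\Big\{|\beta|:\ \beta\in\{0,\ldots,k-1\}^m,\ \prod_{l=1}^m(\beta_l+1)\leqslant2K\Big\},\qquad r=\max(2k-1,s). \tag{2}
$$

Moving a unit from a smaller entry of $\beta$ to one that is at least as large lowers the product. Hence, with $a=\lfloor\log_k(2K)\rfloor$,

$$
s=\min\{m(k-1),\ a(k-1)+\lfloor2K/k^a\rfloor-1\}\leqslant(k-1)\log_k(2K).
$$

The inequality holds because $j\leqslant(k-1)\log_k(j+1)$ for $0\leqslant j\leqslant k-1$.

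Define $s^+$ and $r^+$ as in equation (2), with $2K+1$ in place of $2K$. Then $r^+\leqslant r+1$. Moreover $r^+=r$ unless $2K+1=jk^i$ for some integers $i\geqslant1$ and $1\leqslant j<k$. In particular $r^+=r$ when $k$ is even.

### 2.2. The first non-vanishing moment

The product in equation (2) comes from the following observation. Order multi-indices by total degree, breaking ties lexicographically.

*Proposition 1.* Let $\ell$ be a non-zero linear functional on the polynomials in $m$ variables, and let $\beta$ be the first multi-index with $\ell(\theta^\beta)\neq0$.

(a) If the form $(P,Q)\mapsto\ell(PQ)$ has at most $K$ positive eigenvalues on every finite dimensional subspace, then $\prod_l(\beta_l+1)\leqslant2K+1$.

(b) If it also has at most $K$ negative eigenvalues on every such subspace, then $\prod_l(\beta_l+1)\leqslant2K$.

(c) If $\ell$ vanishes on all multiples of a polynomial that equals $\theta^\eta$ plus terms of lower total degree, then $\beta_l<\eta_l$ for some $l$.

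Part (b) is a form of the footprint argument of coding theory (Geil and Høholdt, 2000). Part (a) uses the signature instead of the rank. It therefore applies to $\ell=G-G'$ when only $G$ has few atoms.

## 3. Inverse bounds

### 3.1. A fixed number of sites

Let $L=2km$ and

$$
\Delta(G,G')=\max_{|\beta|\leqslant L}\Big|\int\theta^\beta\,\mathrm d(G-G')\Big|.
$$

*Theorem 1.* Let $G\in\mathcal H$, and let $G'$ be any probability measure on $B_R$. Put $\kappa=2k-1$ if each univariate marginal of $G'$ has at most $k$ atoms, and $\kappa=2k$ otherwise. Then

$$
W(G,G')^{\rho}\leqslant C\,\Delta(G,G') \tag{3}
$$

for each of the following exponents:

(a) $\rho=\max\{\kappa,m(k-1)\}$;

(b) if $G$ is $c$-regular, $\rho=\max(\kappa,s^+)$, and also $\rho=\max(\kappa,s)$ if in addition $G'$ has at most $K$ atoms;

(c) $\rho=r+k$.

The constant $C$ depends only on $m$, $k$, $K$ and $R$ and, in part (b), on $c$.

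When $G'\in\mathcal H$, the proof of part (b) uses only moments of order at most $r$. Every member of $\mathcal H$ is regular for some $c$, so these moments determine it within $\mathcal H$. The examples in Appendix A.5 show that moments of order at most $r-1$ do not suffice.

Part (c) is the most delicate. Without regularity, very small displacements of distant atoms might mask the moments of a tight cluster. We magnify $G-G'$ at the scale where the bound would fail and apply proposition 1 to the limit. Positivity of $G'$ then allows at most one entry of $\beta$ to exceed $k-1$. Ignorance of the canonical values therefore adds at most $k$ to the exponent, however many sites there are.

### 3.2. A bound that is free of the dimension

Write $H(G,G')^2=\int(\sqrt{f_G}-\sqrt{f_{G'}})^2$.

*Proposition 2.* There is an absolute constant $C$ with the following property. Let $G\in\mathcal H$, let $G'$ have at most $K$ atoms, all in $B_R$, and let $0<\varepsilon\leqslant1$. Then

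$$
H(G,G')\leqslant\Big(\frac{\varepsilon}{2KR}\Big)^{Ck\log K}\quad\text{implies that}\quad W(G,G')\leqslant\varepsilon .
$$

The proof uses an interpolation formula of the type introduced by Kergin (1980). Its centres are chosen adaptively, so that each linear factor removes at least a fraction $1/k$ of the remaining atoms.

## 4. Applications to estimation

### 4.1. Minimax rates

For a class $\mathcal G$ let $\mathcal R_n(\mathcal G)=\inf_{\hat G}\sup_{G\in\mathcal G}E_G\{W(\hat G,G)\}$.

*Theorem 2.* Fix $m$, $k$, $K$ and $R$.

(a) Fix $0<c\leqslant1/(k-1)$, and let $\mathcal H_c$ be the class of $c$-regular members of $\mathcal H$. Then $\mathcal R_n(\mathcal H_c)\asymp n^{-1/(2r)}$.

(b) If $k=2$ or $2K\geqslant k^m$, then $\mathcal R_n(\mathcal H)\asymp n^{-1/(2r)}$.

(c) In all cases there are positive constants $C_1$ and $C_2$ such that
$$
C_1n^{-1/(2r)}\leqslant\mathcal R_n(\mathcal H)\leqslant C_2n^{-1/\{2(r+k)\}}.
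$$

One minimum distance estimator gives all the upper bounds. In the two cases of part (b),

$$
r=\max[3,\min\{m,\lfloor\log_2(2K)\rfloor\}]\qquad\text{and}\qquad r=\max\{2k-1,m(k-1)\}
$$

respectively. The term $2k-1$ is the cost of locating the canonical values at one site. The term $s$ is the cost of learning how they are recombined.

### 4.2. Many sites and many hybrids

*Theorem 3.* There is an absolute constant $C$ such that the following statements hold for all $m$, $k$, $K$ and $R$, and all $0<\varepsilon\leqslant1$.

(a) There is an estimator $\hat G$, which does not use $k$ or $\varepsilon$, such that
$$
\inf_{G\in\mathcal H}\Pr\nolimits_G\{W(\hat G,G)\leqslant\varepsilon\}\geqslant0.9 \tag{4}
$$
whenever $n\geqslant m(2KR/\varepsilon)^{Ck\log K}$. The same holds if $G$ is an unknown rotation of a member of $\mathcal H$.

(b) Let $b=\lfloor\log_2(2K)\rfloor$. If $m\geqslant b$ and $\varepsilon\leqslant1/(4\sqrt b)$, then inequality (4) requires $n\geqslant(3\varepsilon)^{-2b}/4$, for any estimator.

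For example, fix $k$ and $R$, and let $K\to\infty$ with $b\leqslant m\leqslant K$ and $\varepsilon\leqslant1/K$. The logarithm of the necessary sample size then has exact order $\log(K)\log(1/\varepsilon)$. The last assertion of part (a) covers recombination of the coefficients in an unknown orthonormal basis.

### 4.3. The hybrid Dirichlet posterior

Consider the prior $\mathrm{hDP}_{k'}(\alpha q,G_0)$ of Petrone *et al.* (2009). It draws $k'$ canonical vectors independently from $G_0$. Independently of them, it draws $p$ from the Dirichlet distribution with parameters $\alpha q(\gamma)$, $\gamma\in\{1,\ldots,k'\}^m$.

*Theorem 4.* Fix $m$, $k$, $K$, $R$ and $k'\geqslant k$. Suppose that $G_0$ is a non-singular Gaussian distribution and that $\alpha q(\gamma)>0$ for all $\gamma$. There is a constant $A$ such that the posterior satisfies

$$
\sup_{G\in\mathcal G}E_G\big[\Pi\{G':W(G',G)>(\log n)^An^{-1/(2\rho)}\mid Y_1,\ldots,Y_n\}\big]\to0
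$$

in each of the following cases:

(a) $k'=k$, $\mathcal G=\mathcal H$ and $\rho=\max\{2k-1,m(k-1)\}$;

(b) $k'=k$, $\mathcal G=\mathcal H_c$ for a fixed $c>0$, and $\rho=r^+$;

(c) $k'\geqslant k$, $\mathcal G=\mathcal H$ and $\rho=r+k$.

Up to the logarithmic factor, part (a) is optimal under unrestricted recombination. Part (b) is optimal for $c\leqslant1/(k-1)$ whenever $r^+=r$. The prior does not involve $K$, so for two species it attains the minimax exponent for all $K$ simultaneously. Part (c) limits the cost of allowing too many species.

## 5. Final remarks

We have not determined the exact exponent over the whole of $\mathcal H$ when $k\geqslant3$ and $2K<k^m$. Theorem 2 places it between $r$ and $r+k$, and we conjecture that it equals $r$. The sharp joint dependence on $m$ and $n$ is also open, as is the case of unknown error variance. We make no claim of computational efficiency.

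Theorem 1, part (c), imposes no hybrid structure on $G'$. The logarithmic exponent is thus a property of the population, and it is inherited by any boundedly supported estimate whose density is accurate in Hellinger distance. Finally, our results concern $G$. If $p$ is unrestricted, the labels can be permuted separately at each site without changing $G$, so linking canonical values across sites requires further assumptions.

## Appendix A: Proofs

We write $\mu=G-G'$ and $\mu(g)=\int g\,\mathrm d\mu$. The symbol $\lesssim$ hides constants that depend only on the quantities fixed in the statement being proved.

### A.1. Proof of proposition 1

Let $N=\prod_l(\beta_l+1)$. List the multi-indices that are co-ordinatewise at most $\beta$ in increasing order, as $\eta_1,\ldots,\eta_N$. The order is invariant under translation, so $\eta\mapsto\beta-\eta$ reverses the list and $\eta_i+\eta_{N+1-i}=\beta$.

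The symmetric matrix with entries $\ell(\theta^{\eta_i+\eta_j})$ therefore vanishes for $i+j\leqslant N$ and is non-zero for $i+j=N+1$. It is non-singular, and its leading block of order $\lfloor N/2\rfloor$ is 0. Hence it has at least $\lfloor N/2\rfloor$ eigenvalues of each sign, and $N$ non-zero eigenvalues in all. This proves parts (a) and (b).

For part (c), suppose that $\beta\geqslant\eta$ co-ordinatewise, and multiply the polynomial by $\theta^{\beta-\eta}$. Since $\ell$ vanishes in degrees below $|\beta|$, we obtain $\ell(\theta^\beta)=0$, a contradiction. ∎

### A.2. Preliminary bounds

In proving theorem 1 we may take $\Delta$ to be any number in $(0,1]$ that bounds $\Delta(G,G')$, because $W\leqslant2R$. We use Newton's interpolation formula repeatedly. Recall that a divided difference of $g$ of order $j$ is bounded by $\sup|g^{(j)}|/j!$, even with repeated nodes.

Let $\psi_1$ be the density of $\sum_{i\geqslant1}2^{-i}U_i$, where the $U_i$ are independent and uniform on $[-1,1]$. It is infinitely differentiable, symmetric, supported on $[-1,1]$ and positive at 0. Put $\psi(\theta)=\prod_l\psi_1(\theta_l)$.

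*Lemma 1.* Let $G\in\mathcal H$, let $G'$ be supported on $B_R$ and let $0<\varepsilon\leqslant1$. Suppose that
$$
|\mu[\psi\{(\cdot-z)/h\}]|\leqslant A(\varepsilon/h)^{3/2}
$$
for all $z\in\mathbb R^m$ and $h\in[\varepsilon,1]$. Then $W(G,G')\lesssim(1+A)\varepsilon$.

*Proof.* Let $\psi^h=h^{-m}\psi(\cdot/h)$. The function $\mu*\psi^h$ has integral 0 and is positive only within $K$ cubes of side $2h$. Thus $\|\mu*\psi^h\|_1\lesssim A(\varepsilon/h)^{3/2}$.

It suffices to test against 1-Lipschitz functions $g$ with $|g|\leqslant R$. The density $\psi^{2h}$ is the convolution of $\psi^h$ with the uniform law on $[-h,h]^m$. Hence
$$
|\mu(g*\psi^h-g*\psi^{2h})|\lesssim h\|\mu*\psi^h\|_1 .
$$
Sum over $h=2^i\varepsilon$, $0\leqslant i<I$, where $h_I=2^I\varepsilon\in(\tfrac12,1]$. The sum is $O(A\varepsilon)$. The remaining terms satisfy $|\mu(g-g*\psi^\varepsilon)|\lesssim\varepsilon$ and $|\mu(g*\psi^{h_I})|\lesssim A\varepsilon^{3/2}$. ∎

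Let $Z_l$ be the support of the $l$th marginal of $G$. Let $P_l$ be a monic polynomial of degree $k$ whose set of roots is $Z_l$, and let $e_l(\theta)=\operatorname{dist}(\theta_l,Z_l)$. The next lemma uses standard univariate devices (Lindsay, 1989; Wu and Yang, 2020).

*Lemma 2.* In the setting of theorem 1, $\int P_l(\theta_l)^2\,\mathrm d(G+G')\lesssim\Delta$ and $\int e_l^\kappa\,\mathrm dG'\lesssim\Delta$.

*Proof.* The first integral equals $-\mu(P_l^2)$. Since $e_l^{2k}\leqslant P_l^2$, the second bound follows when $\kappa=2k$.

Let $\kappa=2k-1$. Consider an atom $y$ of the $l$th marginal of $G'$, with mass $w$ and at distance $h>0$ from $Z_l$. The function $\psi_1\{(\cdot-y)/h\}$ is non-negative and vanishes on $Z_l$. Interpolate it at the at most $2k$ points in the two marginal supports. The interpolant has degree at most $2k-1$ and coefficients $O(h^{1-2k})$. Therefore $w\lesssim\Delta h^{1-2k}$. Multiply by $h^{2k-1}$ and sum over the at most $k$ atoms. ∎

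*Lemma 3.* Let $Q_1,\ldots,Q_m$ be monic univariate polynomials of degree at most $k$, with all their roots in $[-B,B]$. For $g\in C^L(\mathbb R^m)$ there is a polynomial $Tg$, of degree at most $2k-1$ in each variable and with coefficients $O(\|g\|_{C^L})$, such that
$$
|g-Tg|\lesssim\|g\|_{C^L}\sum_lQ_l(\theta_l)^2\qquad\text{on }[-B,B]^m.
$$
The constants depend only on $B$, $k$ and $m$.

*Proof.* Let $T_l$ be Hermite interpolation in variable $l$ at the roots of $Q_l^2$, with $T_l=0$ if $Q_l=1$. Put $T=T_1\cdots T_m$. Then $g-Tg=\sum_lT_1\cdots T_{l-1}(I-T_l)g$. By Newton's formula, the $l$th term is $Q_l^2$ times a bounded combination of mixed divided differences of order at most $2k$ in each variable. The coefficients of $Tg$ are bounded in the same way. ∎

We also need the Hermite polynomials $\mathrm{He}_\beta(y)=E\{(y+\mathrm iV)^\beta\}$, where $V$ is standard Gaussian. They satisfy $E_G\{\mathrm{He}_\beta(Y)\}=\int\theta^\beta\,\mathrm dG$. For $|\beta|=j$ and any $G$ on $B_R$, the inequalities of Jensen and Hölder give $E_G\{\mathrm{He}_\beta(Y)^2\}\leqslant(R+3\sqrt j)^{2j}$. By the Cauchy–Schwarz inequality,

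$$
|\mu(\theta^\beta)|\leqslant2(R+3\sqrt j)^j\,H(G,G'). \tag{5}
$$

This holds in any orthonormal system of co-ordinates.

### A.3. Proof of theorem 1

In each part put $\varepsilon=\Delta^{1/\rho}$.

#### A.3.1. Part (a)

Fix $h\in[\varepsilon,1]$ and a site $l$. We first choose nodes $z_1,\ldots,z_k\in[-R,R]$ such that

$$
\int\frac{P(\theta_l)^2}{D(\theta_l)^{2k-\kappa}}\,\mathrm d(G+G')\lesssim\Delta, \tag{6}
$$

where $P(t)=\prod_i(t-z_i)$ and $D(t)=\max(h,\max_i|t-z_i|)$. If $\kappa=2k$, take $P=P_l$ and use lemma 2.

If $\kappa=2k-1$, define $\tilde P_l$ from $G'$ as $P_l$ was defined from $G$. Let $w$ be the diameter of the union of the two marginal supports. The polynomial $P_l(P_l-\tilde P_l)$ has coefficients $O(w)$. It vanishes on the support of $G$ and equals $P_l^2$ on that of $G'$. Hence $\int P_l^2\,\mathrm d(G+G')\lesssim w\Delta$, and likewise for $\tilde P_l$.

Choose $P$ from the marginal whose support has the larger diameter, say $w_0$. The two means differ by at most $\Delta\leqslant h$, so $w\leqslant2w_0+h$. Also $D\geqslant\max(h,w_0/2)$, so $w\leqslant5D$ everywhere. This proves inequality (6).

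Now let $g_l=\psi_1\{(\cdot-y_l)/h\}$ for arbitrary $y_l$, and let $\bar g_l$ be its interpolant at $z_1,\ldots,z_k$. This has degree at most $k-1$ and coefficients $O(h^{1-k})$. The divided difference $g_l[z_1,\ldots,z_k,t]$ is $O(h^{-k})$. By the recurrence for divided differences it is also $O(h^{1-k}/|t-z_i|)$ for each $i$. Thus
$$
E_l:=|g_l-\bar g_l|\lesssim h^{1-k}|P|/D .
$$
Since $|P|\leqslant D^k$ and $h\leqslant D\leqslant2R$ on $[-R,R]$, for $2\leqslant j\leqslant\max(m,2)$ we have
$$
E_l^j\lesssim\frac{P^2}{D^{2k-\kappa}}\,D^{j(k-1)-\kappa}h^{-j(k-1)}\lesssim\frac{P^2}{D^{2k-\kappa}}\,h^{-\rho}.
$$
By inequality (6), $\int E_l^j\,\mathrm d(G+G')\lesssim(\varepsilon/h)^\rho$. Consequently $\int E_l\,\mathrm d(G+G')\lesssim(\varepsilon/h)^{\rho/2}$.

The $g_l$ are bounded, so $|\prod_lg_l-\prod_l\bar g_l|\lesssim\sum_l(E_l+E_l^m)$. Moreover $|\mu(\prod_l\bar g_l)|\lesssim\Delta h^{-m(k-1)}$. Hence $|\mu(\prod_lg_l)|\lesssim(\varepsilon/h)^{\rho/2}$. As $\rho\geqslant3$, lemma 1 applies. ∎

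#### A.3.2. Part (b)

Let $\bar s$ stand for $s$ or $s^+$, according to the assertion being proved. Obtain $G''$ from $G'$ by moving each co-ordinate $\theta_l$ to a nearest point of $Z_l$. Put $e=\max_le_l$. Since $\rho\geqslant\kappa$ and $e\leqslant2R$, lemma 2 gives

$$
\int e^\rho\,\mathrm dG'\lesssim\varepsilon^\rho,\qquad W(G',G'')\lesssim\int e\,\mathrm dG'\lesssim\varepsilon. \tag{7}
$$

Let $z_l=\min Z_l$ and let $v_l$ be the range of $Z_l$. Number the sites so that $v_1\geqslant\ldots\geqslant v_m$. Let $\tau_j$ be the total variation norm of the marginal of $G-G''$ on the first $j$ sites.

Given a 1-Lipschitz function, replace its arguments by the $z_l$ one at a time, starting from the last. The increment for site $j$ depends only on the first $j$ co-ordinates and is at most $v_j$ on $\prod_lZ_l$. Hence $W(G,G'')\leqslant\sum_jv_j\tau_j$. It remains to show that $v_j\tau_j\lesssim\varepsilon$ when $v_j>\varepsilon$.

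Put $u_l=(\theta_l-z_l)/v_l$ for $l\leqslant j$. We claim that

$$
\tau_j\lesssim\max_{|\beta|\leqslant\bar s}|(G-G'')(u^\beta)|. \tag{8}
$$

To see this, consider all product grids in $[0,1]^j$ with at most $k$ nodes per co-ordinate and gaps of at least $c$. On them consider the signed measures of norm 1 with at most $K$ positive atoms. For the assertion with $s$, require also at most $K$ negative atoms. These pairs of grids and measures form a compact set.

Integration against any such measure is a non-zero functional on polynomials. It annihilates the multiples of a monic polynomial of degree at most $k$ in each single variable. By proposition 1, its first non-vanishing moment has all $\beta_l\leqslant k-1$ and $|\beta|\leqslant\bar s$. Continuity and compactness give inequality (8).

For $|\beta|\leqslant\bar s\leqslant\rho$ we have $|\mu(u^\beta)|\lesssim\Delta v_j^{-\rho}$. Rounding changes $u^\beta$ by $O\{e/v_j+(e/v_j)^\rho\}$, because the rounded point has $u\in[0,1]^j$. Inequalities (7) and (8) give $\tau_j\lesssim\varepsilon/v_j+(\varepsilon/v_j)^\rho\lesssim\varepsilon/v_j$. ∎

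#### A.3.3. Part (c)

If $s=m(k-1)$, the assertion follows from part (a). Assume that $s<m(k-1)$, and let $\rho=r+k$.

Let $N(h)$ be the supremum of $|\mu(g)|$ over $C^L$-functions $g$ that are supported in a translate of $[-h,h]^m$ and satisfy $|\partial^\beta g|\leqslant h^{-|\beta|}$ for $|\beta|\leqslant L$. By lemma 1 it is enough to prove that

$$
\sup_{0<h\leqslant1}h^\rho N(h)\lesssim\Delta. \tag{9}
$$

Lemmas 2 and 3 already give the weaker bound $N(h)\lesssim\Delta h^{-L}$.

*Step 1: rescaling.* Suppose that inequality (9) fails. Since $N\leqslant2$, there are pairs $(G_i,G_i')$ and scales $h_i\in(0,1]$ such that

$$
h_i^\rho N_i(h_i)\geqslant\tfrac12\sup_{0<h\leqslant1}h^\rho N_i(h),\qquad h_i^\rho N_i(h_i)/\Delta_i\to\infty. \tag{10}
$$

The weaker bound forces $h_i\to0$. Choose a test function that attains at least half of $N_i(h_i)$, and let $y_i$ be the centre of its cube. Let $\lambda_i$ be the image of $(G_i-G_i')/N_i(h_i)$ under $u=(\theta-y_i)/h_i$.

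Write $C_t=[-t,t]^m$. There are functions $g_i$, supported in $C_1$, with $\|g_i\|_{C^L}\leqslant1$ and $|\lambda_i(g_i)|\geqslant\tfrac12$.

Pass to a subsequence along which each rescaled root of each $P_l$ either converges or tends to $\pm\infty$. Let $Q_{l,i}$ be the monic polynomial formed from the convergent roots at site $l$, and let $Q_l$ be its limit. For fixed $t$ and large $i$, we have $|P_l(\theta_l)|\geqslant h_i^k|Q_{l,i}(u_l)|$ when $u\in C_t$. Lemma 2, expression (10) and $\rho\geqslant2k$ now give

$$
\int_{C_t}Q_{l,i}(u_l)^2\,\mathrm d|\lambda_i|\lesssim\frac{\Delta_ih_i^{-2k}}{N_i(h_i)}\to0. \tag{11}
$$

Choose $B\geqslant1$ so that all roots of the $Q_l$ lie in $(-B,B)$. Then expression (11) implies that $|\lambda_i|(C_t\setminus C_B)\to0$ for every $t$.

*Step 2: the limit.* For a polynomial $P$ put $\ell_i(P)=\int_{C_B}P\,\mathrm d\lambda_i$. Let $\chi$ be smooth, equal to 1 on $C_1$ and supported in $C_2$. For $t\geqslant B$, the function $u^\beta\chi(u/t)$ is $O(t^{|\beta|})$ times an admissible test function at scale $2t$. By expression (10), $N_i(2th_i)/N_i(h_i)\leqslant2(2t)^{-\rho}$ for large $i$. Hence
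$$
\limsup_i|\ell_i(u^\beta)|\leqslant A_\beta\,t^{|\beta|-\rho}\qquad\text{for all }t\geqslant B,
$$
where $A_\beta$ does not depend on $t$. Along a diagonal subsequence, $\ell_i$ converges to a functional $\ell$ on all polynomials. Letting $t\to\infty$ shows that $\ell$ vanishes in degrees below $\rho$.

By lemma 3 and expression (11), $\lambda_i(g_i)=\ell_i(\bar g_i)+o(1)$ for polynomials $\bar g_i$ of bounded degree with bounded coefficients. Since $|\lambda_i(g_i)|\geqslant\tfrac12$, the functional $\ell$ is not 0.

*Step 3: its first non-vanishing moment.* Each form $\ell_i(PQ)$ is a non-negative form of rank at most $K$ minus a non-negative form. It has at most $K$ positive eigenvalues on each finite dimensional subspace, and so does its limit.

By expression (11) and the Cauchy–Schwarz inequality, $\ell$ annihilates every multiple of $Q_l(u_l)Q_{l'}(u_{l'})$. This holds for all $l$ and $l'$, including $l=l'$.

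Let $\beta$ index the first non-vanishing moment of $\ell$. Proposition 1 shows that $\prod_l(\beta_l+1)\leqslant2K+1$, that all $\beta_l\leqslant2k-1$ and that at most one $\beta_l$ is $k$ or more. There are three cases.

(i) All $\beta_l\leqslant k-1$. Lowering a positive entry by 1 gives a vector that is admissible in equation (2). So $|\beta|\leqslant s+1$.

(ii) One entry lies between $k$ and $2k-2$. Lowering it to $k-1$ gives an admissible vector. So $|\beta|\leqslant s+k-1$.

(iii) One entry equals $2k-1$. The product is even, so it is at most $2K$. Lowering that entry to $k-1$ gives an admissible vector with product at most $K$. Since $s<m(k-1)$, this vector has an entry below $k-1$. Raising that entry by 1 at most doubles the product. So $|\beta|-k+1\leqslant s$.

In every case $|\beta|\leqslant s+k-1<\rho$, which contradicts step 2. ∎

### A.4. Proof of proposition 2

*Step 1: an adaptive expansion.* We build a tree of words $w=(l_1,\ldots,l_j)$ in the letters $1,\ldots,m$. For the empty word let $S_\emptyset$ be the support of $G$ and let $q_\emptyset=1$.

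If $S_w$ is empty, $w$ is a leaf. Otherwise, for each $l$, let $z_l^w$ be a most frequent $l$th co-ordinate among the points of $S_w$, counted without weights. Define the children of $w$ by
$$
S_{wl}=\{\theta\in S_w:\theta_l\neq z_l^w\},\qquad q_{wl}(\theta)=q_w(\theta)(\theta_l-z_l^w).
$$
Then $|S_{wl}|\leqslant(1-1/k)|S_w|$, so the tree has depth at most $d=\lfloor k\log K\rfloor+1$. By induction $q_w$ vanishes on $S_\emptyset\setminus S_w$. In particular, the polynomials at the leaves vanish on the support of $G$.

Let $g_\emptyset(\theta)=\exp(\mathrm i\langle\omega,\theta\rangle)$ and
$$
g_{wl}(\theta)=\int_0^1\partial_lg_w\{z^w+t(\theta-z^w)\}\,\mathrm dt .
$$
Then $g_w(\theta)=g_w(z^w)+\sum_l(\theta_l-z^w_l)g_{wl}(\theta)$. Iterating this identity gives

$$
g_\emptyset(\theta)=\sum_{w\text{ not a leaf}}g_w(z^w)\,q_w(\theta)+\sum_{w\text{ a leaf}}g_w(\theta)\,q_w(\theta). \tag{12}
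$$

By induction, $|\partial^\beta g_w|\leqslant|\omega^\beta|\prod_i|\omega_{l_i}|$ for all $\beta$.

*Step 2: the characteristic function.* Let $U$ be a non-zero subspace, of dimension $D\leqslant2K$, that contains the atoms of $G$ and $G'$. Put
$$
\delta=2\{R+3\sqrt{2d}\}^{2d}H(G,G').
$$
By inequality (5), $\delta$ bounds all moments of $\mu$ of order at most $2d$ in orthonormal co-ordinates of $U$. For a sufficiently large $C$ in the proposition, $\delta\leqslant1$.

Let $\pi_l$ be the length of the projection of the $l$th co-ordinate vector on $U$, so that $\sum_l\pi_l^2=D$. As $z_l^w$ is a co-ordinate of an atom, $|z_l^w|\leqslant R\pi_l$. The absolute values of the coefficients of $\theta_l-z_l^w$, viewed as a polynomial on $U$, therefore sum to at most $a_l=(\sqrt D+R)\pi_l$. Also $(\sum_la_l^2)^{1/2}\leqslant3KR$.

The sum of the absolute coefficients is submultiplicative. Thus $|\mu(q_w)|\leqslant\delta\prod_ia_{l_i}$ for every $w$. At a leaf,
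$$
\int|q_w|\,\mathrm dG'\leqslant|\mu(q_w^2)|^{1/2}\leqslant\sqrt\delta\prod_ia_{l_i}.
$$
Integrate equation (12) against $\mu$. The empty word contributes 0, so

$$
|\hat\mu(\omega)|\leqslant\sqrt\delta\sum_{j=1}^d\Big(\sum_l|\omega_l|a_l\Big)^j\leqslant\sqrt\delta\sum_{j=1}^d(3KR|\omega|)^j . \tag{13}
$$

*Step 3: projection.* As in Doss *et al.* (2023), we reduce to one dimension. For a uniform unit vector $\xi\in U$ and a fixed unit vector $v\in U$, we have $\Pr(|\langle\xi,v\rangle|<t)\leqslant t\sqrt D$. A union bound gives a $\xi$ such that $|\theta-\theta'|\leqslant2K^3|\langle\xi,\theta-\theta'\rangle|$ for all atoms $\theta$ of $G$ and $\theta'$ of $G'$.

Let $F$ be the difference of the distribution functions of the two projections on $\xi$. It vanishes outside $[-R,R]$. An optimal coupling of the projections lifts to a coupling of $G$ and $G'$, so $W(G,G')\leqslant2K^3\int|F|$.

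By Plancherel's theorem, $\int F^2=(2\pi)^{-1}\int|\hat\mu(t\xi)|^2t^{-2}\,\mathrm dt$. Use inequality (13) for $|t|\leqslant T$ and $|\hat\mu|\leqslant2$ elsewhere. For $T\geqslant1$ this gives
$$
W(G,G')^2\leqslant8K^6R\,\{2/T+\delta d^2(3KRT)^{2d}\}.
$$
Take $T=32K^6R/\varepsilon^2$, so that the first term is $\varepsilon^2/2$. Since $d\leqslant2k\log K\leqslant2K^2$, the second is at most $H(G,G')(2KR/\varepsilon)^{C'k\log K}$ for an absolute constant $C'$. The proposition follows. ∎

### A.5. Proof of theorem 2

*Upper bounds.* The class $\mathcal H$ is weakly compact. Let $\hat G$ be a measurable minimizer over $G'\in\mathcal H$ of
$$
\max_{|\beta|\leqslant L}\Big|\int\theta^\beta\,\mathrm dG'-\frac1n\sum_{i=1}^n\mathrm{He}_\beta(Y_i)\Big|.
$$
The averages are unbiased and have variances $O(1/n)$. Hence $E_G\{\Delta(G,\hat G)\}\lesssim n^{-1/2}$, uniformly over $\mathcal H$.

Apply theorem 1 with $\kappa=2k-1$, followed by Jensen's inequality. Part (b) of that theorem covers $\mathcal H_c$ and the case $k=2$. Part (a) covers $2K\geqslant k^m$, where $s=m(k-1)$. Part (c) covers the general case.

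*Lower bounds.* Let $\beta$ be either $(2k-1,0,\ldots,0)$ or a maximizer in equation (2), chosen so that $|\beta|=r$. Let $G$ and $G'$ be the normalized positive and negative parts of the product of finite differences
$$
\bigotimes_{l=1}^m(\delta_h-\delta_0)^{*\beta_l}.
$$
Each has at most $\lceil\frac12\prod_l(\beta_l+1)\rceil\leqslant K$ atoms. Their marginal supports are arithmetic progressions with at most $k$ terms. Thus both belong to $\mathcal H_c$ for small $h$. Their supports are at distance at least $h$, so $W(G,G')\geqslant h$. Their moments agree below order $r$.

To compute the $\chi^2$-divergence, translate both measures so that $G'$ has mean 0. Jensen's inequality gives $f_{G'}\geqslant\phi\exp(-\frac12\int|\theta|^2\,\mathrm dG')$, where $\phi$ is the standard Gaussian density. Therefore
$$
\chi^2(f_G,f_{G'})\lesssim\int\frac{(f_G-f_{G'})^2}{\phi}=\sum_{j\geqslant r}\frac1{j!}\iint\langle\theta,\theta'\rangle^j\,\mathrm d\mu(\theta)\,\mathrm d\mu(\theta')\lesssim h^{2r}.
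$$
Take $h$ to be a small multiple of $n^{-1/(2r)}$ and apply the two-point bound (Tsybakov (2009), chapter 2). ∎

### A.6. Proof of theorem 3

(a) Put $\eta=\sqrt{m/n}\leqslant1$. Discretizing weights and atoms gives an $L^1$-net of radius $2\eta$ for all $K$-component mixtures with means in $B_R$. The net consists of such mixtures, and its size $M$ satisfies $\log M\leqslant2Km\log(5R/\eta)$.

The minimum distance estimate from a list of $M$ densities has $L^1$-error at most three times the best error in the list, plus four times the largest empirical deviation over $M^2$ fixed sets (Devroye and Lugosi (2001), theorem 6.3). By Hoeffding's inequality, with probability at least 0.9,
$$
H(\hat G,G)^2\leqslant\|f_{\hat G}-f_G\|_1\leqslant C'\eta\{K\log(5R/\eta)\}^{1/2}\leqslant C'(5KR\eta)^{1/2},
$$
where $C'$ is absolute. Proposition 2 completes the proof. The estimator makes no use of hybrid structure, and $H$ and $W$ are invariant under rotations, which gives the last assertion.

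(b) Let $t=2\varepsilon$. Let $G$ and $G'$ be uniform on the points of $\{-t,t\}^b\times\{0\}^{m-b}$ that have respectively an even and an odd number of negative co-ordinates. Both belong to $\mathcal H$, and $W(G,G')\geqslant4\varepsilon$.

Their densities are $\bar f\{1\pm\prod_{l\leqslant b}\tanh(ty_l)\}$. Under their average $\bar f$ the co-ordinates are independent, and the first $b$ have second moment $1+t^2$. Since $(\sqrt{1+u}-\sqrt{1-u})^2\leqslant2u^2$ for $|u|\leqslant1$,
$$
H(G,G')^2\leqslant2\{t^2(1+t^2)\}^b\leqslant2(3\varepsilon)^{2b}.
$$
Inequality (4) would give a test between $G$ and $G'$ with both error probabilities at most 0.1. The total variation distance between the sample laws is at most $\sqrt n\,H(G,G')$, so this requires $nH(G,G')^2\geqslant0.64$. ∎

### A.7. Proof of theorem 4

We use theorem 2.1 of Ghosal *et al.* (2000). Suppose that $\epsilon_n\to0$ and $n\epsilon_n^2\to\infty$, and that there are sets $\mathcal P_n$ such that

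(i) the Hellinger $\epsilon_n$-packing number of $\mathcal P_n$ is at most $\exp(n\epsilon_n^2)$,

(ii) $\Pi(\mathcal P_n^{\mathrm c})\leqslant\exp(-5n\epsilon_n^2)$ and

(iii) the set of $G'$ for which the first two moments of $\log(f_G/f_{G'})$ under $f_G$ are at most $\epsilon_n^2$ has prior probability at least $\exp(-n\epsilon_n^2)$.

Then, for large $M$, the posterior concentrates on $\{G':H(G,G')\leqslant M\epsilon_n\}$. The proof of that theorem also shows concentration on $\mathcal P_n$. Its bounds depend on $G$ only through these conditions, so they are uniform when the conditions are.

Write $G\in\mathcal H$ in the form (1), with $k'$ canonical vectors in $[-R,R]^m$. Consider the parameters whose canonical values are within $1/n$ of these and whose weights satisfy $p'\geqslant(1-1/n)p$.

The permitted weights form a simplex of side proportional to $1/n$. On a fixed fraction of it all weights exceed a multiple of $1/n$, so the Dirichlet density there is at least a fixed negative power of $n$. The Gaussian density is bounded below on compact sets. Thus these parameters have prior probability at least $n^{-A_1}$, uniformly in $G$.

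For such parameters $\log\{f_G(y)/f_{G'}(y)\}\leqslant C(1+|y|)/n$. The Kullback–Leibler divergence is therefore $O(1/n)$. So is the second moment of the log-ratio, because its negative part has second moment at most $4H^2$, and $H^2$ is at most the divergence. This gives condition (iii) with $\epsilon_n^2=A_2\log(n)/n$ for large $A_2$.

Let $\mathcal P_n$ be the set on which all canonical values are at most $A_3\sqrt{\log n}$ in absolute value. The parameter dimension is fixed, so the logarithm of the packing number is $O(\log n)$, with a leading constant that does not depend on $A_3$. Choose $A_2$ large enough for conditions (i) and (iii), and then $A_3$ large enough for condition (ii).

On $\mathcal P_n$ all atoms lie in a ball of radius $R_n=O(\sqrt{\log n})$, and we may take $R_n\geqslant R$. By inequality (5), $\Delta(G,G')\lesssim R_n^LH(G,G')$. Dividing all atoms by $R_n$ preserves regularity and does not increase $\Delta$. Theorem 1 on the unit ball therefore gives
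$$
W(G,G')\lesssim R_n\{R_n^LH(G,G')\}^{1/\rho}.
$$
When $k'=k$, every $G'$ in the support of the prior has $\kappa=2k-1$. The three parts of theorem 1 give the three cases. ∎

## References

Alon, N. and Füredi, Z. (1993) Covering the cube by affine hyperplanes. *Eur. J. Combin.*, **14**, 79–83.

Chen, J. (1995) Optimal rate of convergence for finite mixture models. *Ann. Statist.*, **23**, 221–233.

Chen, S. and Moitra, A. (2019) Beyond the low-degree algorithm: mixtures of subcubes and their applications. In *Proc. 51st ACM Symp. Theory of Computing*, pp. 869–880.

De, A., Saks, M. and Tang, S. (2016) Noisy population recovery in polynomial time. In *Proc. 57th IEEE Symp. Foundations of Computer Science*, pp. 675–684.

Devroye, L. and Lugosi, G. (2001) *Combinatorial Methods in Density Estimation*. New York: Springer.

Doss, N., Wu, Y., Yang, P. and Zhou, H. H. (2023) Optimal estimation of high-dimensional Gaussian location mixtures. *Ann. Statist.*, **51**, 62–95.

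Duan, J. A., Guindani, M. and Gelfand, A. E. (2007) Generalized spatial Dirichlet process models. *Biometrika*, **94**, 809–825.

Dunson, D. B. (2009) Nonparametric Bayes local partition models for random effects. *Biometrika*, **96**, 249–262.

Geil, O. and Høholdt, T. (2000) Footprints or generalized Bezout's theorem. *IEEE Trans. Inform. Theory*, **46**, 635–641.

Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000) Convergence rates of posterior distributions. *Ann. Statist.*, **28**, 500–531.

He, H. and Cheng, G. (2026) Sharp proper estimation of fixed-component Gaussian location mixtures in polynomial time. *Preprint* arXiv:2608.12701.

Heinrich, P. and Kahn, J. (2018) Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.*, **46**, 2844–2870.

Kahle, T. (2010) Neighborliness of marginal polytopes. *Beitr. Alg. Geom.*, **51**, 45–56.

Kergin, P. (1980) A natural interpolation of $C^K$ functions. *J. Approx. Theory*, **29**, 278–293.

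Lindsay, B. G. (1989) Moment matrices: applications in mixtures. *Ann. Statist.*, **17**, 722–740.

Moitra, A. and Valiant, G. (2010) Settling the polynomial learnability of mixtures of Gaussians. In *Proc. 51st IEEE Symp. Foundations of Computer Science*, pp. 93–102.

Nguyen, X. (2013) Convergence of latent mixing measures in finite and infinite mixture models. *Ann. Statist.*, **41**, 370–400.

Nguyen, X. and Gelfand, A. E. (2011) The Dirichlet labeling process for clustering functional data. *Statist. Sin.*, **21**, 1249–1289.

Petrone, S., Guindani, M. and Gelfand, A. E. (2009) Hybrid Dirichlet mixture models for functional data. *J. R. Statist. Soc.* B, **71**, 755–782.

Tsybakov, A. B. (2009) *Introduction to Nonparametric Estimation*. New York: Springer.

Wigderson, A. and Yehudayoff, A. (2016) Population recovery and partial identification. *Mach. Learn.*, **102**, 29–56.

Wu, Y. and Yang, P. (2020) Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.*, **48**, 1981–2007.
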